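\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Cp}{\overline{\mathbb{C}}_+}
\newcommand{\SL}{\mathrm{SL}_2}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bS}{\mathbf{S}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{An Exact and Terminating Robust Stability Test for an ODE Coupled to a Wave Equation with Unknown Coefficient Profiles}
\author{Claude}
\date{Autonomous unpublished manuscript}

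\begin{document}
\maketitle

\begin{abstract}
This paper studies a linear ordinary differential equation (ODE) coupled, through the boundary waves, to a lossless one-dimensional wave equation. The density and the compliance are unknown measurable functions with values in a given rectangle, not reduced to a point. Stability means that no eigenvalue lies in the closed right half-plane. We show that all these media are stable if and only if one nominal medium and an explicit family of laminates are. For rational data, this yields an algorithm which decides robust stability exactly and always terminates. It also decides whether a rational Integral Quadratic Constraint (IQC) holds for all media, and whether a robustly stable system meets a given $L_2$-gain bound. The ODE needs neither passivity nor a high-frequency margin. With several independent unknown media, every robustly stable system still has a finite certificate, and the problem is decidable under Schanuel's conjecture. In contrast, for fifteen unknown densities that are constant in space, robust stability is undecidable and no computable hierarchy of sufficient conditions is complete.
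\end{abstract}

\section{Introduction}

Cables, shafts and transmission lines connected to lumped devices are described by a wave equation coupled to an ODE. The coefficients of such a partial differential equation (PDE) are known only within tolerances, and they vary along the domain. Robustness analysis then has to deal with one uncertain real parameter at each point.

IQCs \cite{MR,SV} are a natural tool here, since one inequality can describe a whole family of systems. Barreau, Scherer, Gouaisbaut and Seuret \cite{BSGS} built IQCs on the boundary values of a PDE, and pointed out that their validity for many PDEs at once gives a robustness result. They left open how such IQCs should be derived in general. The robust tests available for PDEs, based on Lyapunov functionals \cite{FO} or on IQCs \cite{TSP,mu}, are sufficient conditions. Converse results such as \cite{BSG} concern a known equation. Exact results such as Kharitonov's theorem and the edge theorem \cite{Kh,FOP} concern finitely many parameters entering the characteristic function affinely. Without such a structure, the problem is NP-hard when the number of parameters grows \cite{BYDM}.

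The aim of this paper is to determine exactly which IQCs hold for all wave equations with given coefficient bounds, and which ODEs are stable with all of them. The wave equation is lossless, the bounds do not depend on the position, and stability is meant in the spectral sense. The results are the following.
\begin{itemize}
\item It is enough to test one nominal medium and the laminates that are made of the four extreme materials and are periodic apart from six end layers (Theorems~\ref{th:axis} and~\ref{th:lam}).
\item For one unknown medium and rational data, robust stability and the validity of a rational IQC are decidable, and so are gain bounds for robustly stable systems. For several independent media, a finite certificate of robust stability always exists (Theorem~\ref{th:decide}).
\item The spatial variation is what makes such certificates possible. If fifteen unknown densities are required to be constant, the robustly stable systems are not recursively enumerable (Theorem~\ref{th:const}).
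\end{itemize}
We are not aware of an earlier exact and terminating test for an arbitrary ODE coupled to a PDE with function-valued uncertainty.

Several ingredients have predecessors. Bang-bang extremals, often with repeated layers, are known for optical coatings, resonators and parametric oscillators \cite{Ti,KKV,SSL}. Theorem~\ref{th:lam} adapts that use of the maximum principle to a whole value set. Baker's theorem was used to compare sums of arc lengths in \cite{CCKPY}. Splitting a decision problem into a bounded and an asymptotic part is usual for the continuous Skolem problem \cite{COW}. The encoding of integers in Theorem~\ref{th:const} follows the ideas of \cite{Ri,La}.

Section~2 states the problem and Section~3 reduces it to the imaginary axis. The laminates are obtained in Section~4 and the algorithm in Section~5. Section~6 compares unknown profiles with unknown constants, and Section~7 concludes.

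\medskip
\noindent\textbf{Notation:} The imaginary unit is $j$ and $\Cp=\{s:\re s\geq0\}$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced norm and $\rad$ for the spectral radius. $\SL$ is the group of real $2\times2$ matrices of determinant one. A complex matrix is symmetric if $S=S^\top$. $L_{2e}$ contains the signals on $[0,\infty)$ that are square integrable on bounded intervals. The standard facts on semialgebraic sets used below can be found in \cite{BPR}. A semialgebraic set given to an algorithm is described by polynomials with real algebraic coefficients.

\section{Problem Statement}

We consider $k\geq1$ groups of strings. Group $i$ has velocity $v_i(x,t)\in\R^{l_i}$ and stress $p_i(x,t)\in\R^{l_i}$, with
\begin{equation}\label{eq:pde}
\rho_i(x)\,\partial_t v_i=\partial_x p_i,\qquad \eta_i(x)\,\partial_t p_i=\partial_x v_i,\qquad x\in(0,1).
\end{equation}
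This is the wave equation $\rho z_{tt}=(\eta^{-1}z_x)_x$ for $v=z_t$ and $p=\eta^{-1}z_x$. The density $\rho_i$ and the compliance $\eta_i$ are scalar measurable functions such that
\[
(\rho_i(x),\eta_i(x))\in\mathcal B_i=[\rho_i^-,\rho_i^+]\times[\eta_i^-,\eta_i^+]\subset[b_-,b_+]^2 ,
\]
where $b_->0$ and $b_+\geq1$. Throughout the paper, \emph{no rectangle $\mathcal B_i$ is a single point}. A segment is allowed. A choice $\mu$ of all these functions is called a \emph{medium}.

The incoming and outgoing waves are
\[
u_i=\frac12\begin{bmatrix}v_i(0)-p_i(0)\\ v_i(1)+p_i(1)\end{bmatrix},\qquad
w_i=\frac12\begin{bmatrix}v_i(0)+p_i(0)\\ v_i(1)-p_i(1)\end{bmatrix}.
\]
They are stacked into $u,w\in\R^{n_u}$ and connected by an arbitrary real system with state $X\in\R^n$, disturbance $d$ and output $y$:
\begin{equation}\label{eq:ode}
\dot X=AX+Bw+B_dd,\qquad u=CX+Dw+D_dd,\qquad y=C_yX+D_yw+D_{yd}d .
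\end{equation}
We set $G(s)=C(sI-A)^{-1}B+D$.

\begin{example}
At each end, $u+w$ is the velocity and $u-w$ is the applied force. A clamped end is thus $u=-w$, a free end is $u=w$, and a damper with coefficient $a\neq-1$ is $u=\frac{1-a}{1+a}w$. A velocity imposed by the ODE is $u=-w+CX$. The ODE may be unstable, and it may measure at one end and act at the other.
\end{example}

\begin{definition}\label{def}
A number $s$ is an eigenvalue for $\mu$ if \eqref{eq:pde}--\eqref{eq:ode} with $d=0$ has a nonzero solution proportional to $e^{st}$. The medium is \textbf{stable} if no eigenvalue lies in $\Cp$, and the system is \textbf{robustly stable} if every medium is stable. It has \textbf{gain at most $\gamma$} if
\[
\int_0^{t_f}|y|^2dt\leq\gamma^2\int_0^{t_f}|d|^2dt
\]
for all $t_f\geq0$, all media, and all trajectories with zero initial state and $d,u\in L_{2e}$.
\end{definition}

\begin{remark}
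Finite gain is the notion of stability used in \cite{BSGS}, applied to the union of the relations between $u$ and $w$ over all media. We will see that it follows from robust stability when $\|D\|<1$. No decay rate is asserted in Definition~\ref{def}.
\end{remark}

Consider one scalar string and drop the index $i$. At $s=j\omega$, the vector $Y=\col(v,jp)$ satisfies the real equation
\begin{equation}\label{eq:Y}
Y'=\omega F(\rho,\eta)Y,\qquad F(\rho,\eta)=\begin{bmatrix}0&\eta\\-\rho&0\end{bmatrix}.
\end{equation}
Hence $Y(1)=TY(0)$ for a \emph{transfer matrix} $T\in\SL$. Expressing this in terms of the waves gives $w=\cS(T)u$, where
\[
\cS(T)=\frac1\alpha\begin{bmatrix}-\bar\beta&1\\1&\beta\end{bmatrix},\qquad
\begin{aligned}
2\alpha&=T_{11}+T_{22}+j(T_{12}-T_{21}),\\
2\beta&=T_{11}-T_{22}+j(T_{12}+T_{21}).
\end{aligned}
\]
The condition $\det T=1$ reads $|\alpha|^2-|\beta|^2=1$. So $\cS$ maps $\SL$ onto the set $\cU$ of symmetric unitary $2\times2$ matrices with nonzero off-diagonal entry. This set is connected, invariant under multiplication by $e^{j\theta}$, and dense among the symmetric unitary matrices.

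\begin{lemma}\label{lem:S}
For $s\in\Cp$, the equations $v'=s\eta p$, $p'=s\rho v$ have exactly one solution for each $u\in\mathbb C^2$. The matrix defined by $w=S(s)u$ is a symmetric contraction, analytic in $s$ and continuous in $(\rho,\eta)\in L_\infty$. With $c=b_-/(6b_+)$,
\begin{equation}\label{eq:strict}
\|S(s)\|\leq\exp\left(-c\,\re s/|s|\right)\qquad\text{for }|s|\geq1 .
\end{equation}
\end{lemma}

\begin{proof}
Integrating the derivative of $\re(\bar vp)$ gives
\begin{equation}\label{eq:energy}
|u|^2-|w|^2=\re s\int_0^1\left(\rho|v|^2+\eta|p|^2\right)dx .
\end{equation}
If $u=0$, then $w=0$, so $v(0)=p(0)=0$ and the solution vanishes. The solution space has dimension two, so existence, analyticity and continuity follow. Contractivity comes from \eqref{eq:energy}, and symmetry extends from the imaginary axis by analyticity.

Let $V=\col(v,p)$, so that $|V'|\leq b_+|s||V|$. Within distance $1/(2b_+|s|)\leq1/2$ of an end, $|V|^2$ is at least $e^{-1}$ times its value at that end. Since $|V(0)|^2+|V(1)|^2\geq2|u|^2$, the integral in \eqref{eq:energy} is at least $b_-|u|^2/(eb_+|s|)$. This gives \eqref{eq:strict}.
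\end{proof}

For $S=(S_1,\dots,S_k)$, we write $\bS=\diag(S_i\otimes I_{l_i})$ and
\[
\chi(s,S)=\det\begin{bmatrix}sI-A&-B\bS\\-C&I-D\bS\end{bmatrix}=\det(sI-A)\det\left(I-G(s)\bS\right).
\]
Where $\chi\neq0$, $H(s,S)$ denotes the matrix from $d$ to $y$ obtained by closing \eqref{eq:ode} with $w=\bS u$. Let $S_\mu(s)$ be the tuple given by Lemma~\ref{lem:S}. The eigenvalues in $\Cp$ are the zeros of $\chi_\mu(s)=\chi(s,S_\mu(s))$, and the closed-loop transfer function is $H_\mu(s)=H(s,S_\mu(s))$.

For a constant material, put $\zeta=\sqrt{\eta/\rho}$, $\tau=\sqrt{\rho\eta}$ and $r=(\zeta-1)/(\zeta+1)$. Then $e^{tF}=E(\zeta,\tau t)$ and $S(s)=\Xi(r,e^{-s\tau})$, where
\begin{equation}\label{eq:hom}
E(\zeta,\theta)=\begin{bmatrix}\cos\theta&\zeta\sin\theta\\-\zeta^{-1}\sin\theta&\cos\theta\end{bmatrix},\quad
\Xi(r,q)=\frac{1}{1-r^2q^2}\begin{bmatrix}r(1-q^2)&(1-r^2)q\\(1-r^2)q&r(1-q^2)\end{bmatrix}.
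\end{equation}
A \emph{nominal medium} is a constant medium satisfying the well-posedness condition
\[
\det\left(I-D\diag(r_iI_{2l_i})\right)\neq0 .
\]
One always exists. Indeed, this polynomial in $(r_1,\dots,r_k)$ equals $1$ at the origin, and each $r_i$ ranges over an interval of positive length.

\section{Robust Stability Theorem on the Imaginary Axis}

For $\omega\geq0$, let $\cR_i(\omega)$ be the set of transfer matrices of \eqref{eq:Y} over all profiles with values in $\mathcal B_i$. With the new variable $t=\omega x$, it is the set reached at time $\omega$ by the control system
\begin{equation}\label{eq:control}
\dot T=F(\rho,\eta)T,\qquad T(0)=I,\qquad(\rho,\eta)\in\mathcal B_i .
\end{equation}
In particular, $\cR_i(\omega)\cR_i(\omega')=\cR_i(\omega+\omega')$.

A set $\cZ\subset[0,\infty)\times\SL^k$ is called \emph{attained} if it contains a point $(\omega,T)$ with $T_i\in\cR_i(\omega)$ for all $i$. It is \emph{band-limited} if $\omega$ is bounded on it.

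\begin{lemma}\label{lem:sat}
There is $c_0$ such that a matrix $T\in\SL$ belongs to $\cR_i(\omega)$ whenever $\omega\geq c_0(1+\log\|T\|)$. Consequently, a semialgebraic set which is not band-limited is attained.
\end{lemma}

\begin{proof}
Take an edge of $\mathcal B_i$ of positive length. Its ends are materials with $\zeta_1<\zeta_2$ and $\tau_1\neq\tau_2$. For $t\geq2\pi/|\tau_1-\tau_2|$, some material on the edge has $\tau t\in2\pi\Z$, so $I\in\cR_i(t)$. It is therefore enough to reach $T$ at some time $O(1+\log\|T\|)$.

A fixed diagonal conjugation changes $\log\|T\|$ by a bounded amount and reduces to $\zeta_1=1$ and $\zeta_2=\lambda>1$. The first material then produces every rotation in bounded time. The norm of $E(\lambda,\theta)$ takes all values in $[1,\lambda]$ for $\theta\in[0,\pi/2]$. By the singular value decomposition, every element of $\SL$ of norm at most $\lambda$ is reached in bounded time. Moreover, $T$ is a product of at most $1+\log\|T\|/\log\lambda$ such elements.

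If $\cZ$ is semialgebraic and not band-limited, it contains $(\omega,T(\omega))$ for all large $\omega$, for some semialgebraic function $T(\cdot)$. Such a function grows at most polynomially, so the first statement applies for large $\omega$.
\end{proof}

We will use the semialgebraic sets
\[
\cZ_0=\{\chi(j\omega,\cS(T))=0\},\qquad
\cZ_\gamma=\{\chi(j\omega,\cS(T))\neq0,\ \|H(j\omega,\cS(T))\|>\gamma\}\quad(\gamma>0).
\]
Since the data are real, $\cZ_0$ is attained exactly when some medium has an imaginary eigenvalue.

\begin{theorem}\label{th:axis}
Let $\mu_0$ be a nominal medium. The system is robustly stable if and only if $\mu_0$ is stable and $\cZ_0$ is not attained. In that case, it has gain at most $\gamma$ if and only if $\cZ_\gamma$ is not attained.
\end{theorem}

For neutral systems, a statement of this kind usually needs a hypothesis preventing eigenvalues from arriving from infinity. Here Lemma~\ref{lem:sat} makes it unnecessary.

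\begin{proof}
The two conditions are clearly necessary. Assume from now on that $\cZ_0$ is not attained.

\emph{Step 1: an index at infinity.} By Lemma~\ref{lem:sat}, there is $\Omega\geq1+\|A\|$ such that $\det(I-G(j\omega)\bS)\neq0$ for all $\omega\geq\Omega$ and $S\in\cU^k$. As $\cU$ is invariant under multiplication by $e^{j\theta}$, the matrix $G(j\omega)\bS$ has no eigenvalue of modulus one. The number $\nu$ of its eigenvalues outside the unit disc is thus constant on the connected set $[\Omega,\infty)\times\cU^k$.

\emph{Step 2: if $\nu>0$, then $\mu_0$ is unstable.} Let $\Phi(\omega,q)$ be $\det(I-G(j\omega)\bS)$ for $S_i=\Xi(r_i,q_i)$. It does not vanish for $\omega\geq\Omega$ and $|q_1|=\dots=|q_k|=1$. It is analytic in each $q_i$ on the closed unit disc, so its winding number $\nu_i$ in $q_i$ is nonnegative.

The sum of the $\nu_i$ is the winding number along $q_1=\dots=q_k=q$. It does not change when all $r_i$ are moved to $0$, because $\Xi$ stays in $\cU$. The function then becomes $\prod_\lambda(1-q\lambda)$, where $\lambda$ runs over the eigenvalues of a matrix considered in Step~1. Hence $\sum\nu_i=\nu$.

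For fixed $q$, $\Phi$ is a quotient of polynomials in $\omega$ of degree at most $n$, so its argument varies by at most $2\pi n$. Moving first $q$ at the frequency $\Omega$, and then $\omega$, we obtain
\begin{equation}\label{eq:arg}
\arg\chi_{\mu_0}(j\omega)=-\omega\sum_i\nu_i\tau_i+O(1)\qquad(\omega\to+\infty).
\end{equation}

Suppose that $\mu_0$ is stable, so that $\chi_{\mu_0}$ has a continuous argument on $\Cp$. This argument is bounded on a line $\re s=\sigma$ with $\sigma$ large, because $\chi_{\mu_0}(s)/s^n$ is there uniformly close to $\det(I-D\diag(r_iI))\neq0$.

Multiply $\chi_{\mu_0}$ by $\prod_i(1-r_i^2e^{-2s\tau_i})^{2l_i}$, whose argument is bounded. The result is a quasi-polynomial with real exponents. On any horizontal line, its real and imaginary parts lie in a fixed finite-dimensional space spanned by functions $(\re s)^ae^{-b\re s}$ with $b$ real. The nonzero elements of such a space have a uniformly bounded number of real zeros. The argument therefore changes by a uniformly bounded amount along horizontal segments. It is then bounded on the imaginary axis, which contradicts \eqref{eq:arg}.

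\emph{Step 3: if $\nu=0$, all media have the same finite number of eigenvalues in $\Cp$.} We use Vesentini's theorem: $\log\rad$ of an analytic matrix function is subharmonic \cite[Sec.~6.4]{Ra}.

By density and conjugation, $\rad(G(j\omega)\bS)\leq1$ for $|\omega|\geq\Omega$ and all symmetric unitary $S_i$. A symmetric contraction has a Takagi factorization $V\diag(\sigma_1,\sigma_2)V^\top$, with $V$ unitary and $\sigma_1,\sigma_2\in[0,1]$. Letting each $\sigma$ vary in the unit disc, the maximum principle extends the inequality to all symmetric contractions.

Fix such contractions, and let $g\geq1$ bound $\|G(s)\|$ for $|s|\geq\Omega$. On the half-disc $|\lambda|\leq1$, $\re\lambda\geq0$, the function $\log\rad(G(\Omega/\lambda)\bS)$ is at most $0$ on the diameter and at most $\log g$ on the arc. The harmonic measure of the arc is
\[
\frac2\pi\arctan\frac{2\re\lambda}{1-|\lambda|^2}\leq2\re\lambda\qquad\text{for }|\lambda|\leq\tfrac12 .
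\]
Thus $\log\rad(G(s)\bS)\leq2\Omega\log g\cdot\re s/|s|^2$ for $s\in\Cp$ with $|s|\geq2\Omega$. We apply this to $\bS_\mu(s)/\|\bS_\mu(s)\|$ and use \eqref{eq:strict}. For any $R\geq\max(2\Omega,4\Omega c^{-1}\log g)$ and every medium,
\begin{equation}\label{eq:rad}
\rad\left(G(s)\bS_\mu(s)\right)\leq\exp\left(-\frac{c\,\re s}{2|s|}\right),\qquad s\in\Cp,\ |s|\geq R .
\end{equation}
Since $\cZ_0$ is not attained, all zeros of $\chi_\mu$ in $\Cp$ lie in the open half-disc of radius $R$. By the argument principle, their number is constant along the segment joining two media. Together with Step~2, this proves the first assertion.

\emph{Step 4: the gain.} Let the system be robustly stable. Then $\nu=0$ and $H_\mu$ is analytic on $\Cp$. By \eqref{eq:rad} and Cramer's rule, $(I-G\bS_\mu)^{-1}$ and $H_\mu$ are $O((|s|/\re s)^{n_u})$ for $|s|\geq R$. The mean of $\log^+\|H_\mu\|$ over large half-circles is therefore bounded. The Poisson inequality on growing half-discs shows that $\|H_\mu\|$ has the same supremum on $\Cp$ as on the imaginary axis.

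Moreover, $(I-G\bS_\mu)^{-1}$ is polynomially bounded on $\re s\geq R$, so it is the Laplace transform of a causal distribution. Every trajectory with zero initial state is thus the causal response to $d$, and every smooth $d$ with compact support in $(0,\infty)$ produces a trajectory. The least gain for $\mu$ is then $\sup_{\Cp}\|H_\mu\|$, which gives the second assertion.
\end{proof}

\section{The Lamination Methodology}

Theorem~\ref{th:axis} still involves all measurable profiles. This section replaces them by ten real parameters and one integer.

\begin{definition}
A \textbf{laminate with $N$ cells} is a piecewise constant profile whose values are vertices of $\mathcal B_i$. From left to right, it consists of one layer, then $N\geq0$ identical copies of a cell of four layers, then five further layers. Layers of thickness zero are allowed.
\end{definition}

\begin{theorem}\label{th:lam}
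Every matrix in $\cR_i(\omega)$ is the transfer matrix at frequency $\omega$ of a laminate with at most $b_+\omega$ cells. Consequently, the system is robustly stable if and only if one nominal medium and all media made of laminates are stable.
\end{theorem}

\begin{proof}
The second assertion follows from the first one and Theorem~\ref{th:axis}. We work with \eqref{eq:control} and a target $T_1\in\cR_i(\omega)$.

\emph{Step 1: a minimum-time problem.} Let $F_0$ correspond to a fixed vertex. The matrix $\tilde T=e^{-tF_0}T$ satisfies
\[
\dot{\tilde T}=e^{-tF_0}\left(F(\rho,\eta)-F_0\right)e^{tF_0}\tilde T .
\]
It can be steered to $e^{-\omega F_0}T_1$ in time $\omega$. The control enters affinely and its range is compact and convex. By Filippov's theorem \cite{AS}, there is a least time $t_*\leq\omega$ at which this point can be reached. If $T$ is the corresponding trajectory, then $T_1=e^{(\omega-t_*)F_0}T(t_*)$. It is enough to describe the profile on $[0,t_*]$, when $t_*>0$, and to append one layer.

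Pontryagin's maximum principle on $\SL$ \cite{PBGM,AS} gives a nonzero linear form $\Lambda$ on the traceless matrices such that, for almost every $t$, the control maximizes $\Lambda(T(t)^{-1}F(\rho,\eta)T(t))$ over $\mathcal B_i$. With $J=F(1,1)$, we have $F=J\diag(\rho,\eta)$ and $T^{-1}J=JT^\top$. There is a real symmetric $\Sigma_0\neq0$ such that $\Lambda(JK)=\tr(\Sigma_0K)$ for all symmetric $K$. The control therefore maximizes
\begin{equation}\label{eq:pmp}
\rho\,\Sigma_{11}(t)+\eta\,\Sigma_{22}(t),\qquad\Sigma=T\Sigma_0T^\top .
\end{equation}
Here $\det\Sigma$ is constant and
\begin{equation}\label{eq:Sigma}
\dot\Sigma_{11}=2\eta\Sigma_{12},\qquad\dot\Sigma_{22}=-2\rho\Sigma_{12},\qquad\dot\Sigma_{12}=\eta\Sigma_{22}-\rho\Sigma_{11}.
\end{equation}
Note also that the polar angle $\vartheta$ of a nonzero real solution of $\dot Y=FY$ satisfies
\[
\dot\vartheta=-\rho\cos^2\vartheta-\eta\sin^2\vartheta\in[-b_+,-b_-].
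\]

\emph{Step 2: the case $\det\Sigma\geq0$.} Up to a sign, $\Sigma$ is a sum of one or two terms $YY^\top$, where $Y$ is a nonzero solution. Its diagonal entries have a fixed sign and finitely many zeros. By \eqref{eq:pmp}, the control equals one vertex almost everywhere.

\emph{Step 3: the case $\det\Sigma<0$.} At a zero of $\Sigma_{11}\Sigma_{22}$ we have $\Sigma_{12}\neq0$. By \eqref{eq:Sigma}, both diagonal entries are strictly monotone nearby, in directions given by the sign of $\Sigma_{12}$. There are thus finitely many zeros in $(0,t_*)$, which we call interfaces, and the control is a constant vertex between them.

The maximum $h$ of \eqref{eq:pmp} is continuous in $t$. By \eqref{eq:Sigma} it is constant on each layer, hence constant. If $\Sigma_{11}=0$, then $h$ determines $\Sigma_{22}$, since $a\mapsto\max_\eta\eta a$ is strictly increasing, and $\Sigma_{12}=\pm\sqrt{-\det\Sigma}$. The same holds with the indices exchanged. So $\Sigma$ takes at most four values at the interfaces.

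The value of $\Sigma$ at an interface determines the materials on both sides. Through \eqref{eq:Sigma}, it also determines the distances to the neighbouring interfaces and the values of $\Sigma$ there. If no value is repeated, there are at most five layers on $[0,t_*]$, and we take $N=0$. Otherwise, the layers between the first and the last interface form a periodic sequence, whose period has at most four layers. The profile consists of a first layer, $N$ complete periods, at most three other complete layers, a last layer, and the appended layer. This is a laminate.

Finally, write $\Sigma=Y\tilde Y^\top+\tilde YY^\top$ with two independent real solutions. The matrix $\Sigma$ determines the unordered pair of lines that they span. Over one period, the sum of their polar angles thus decreases by a positive multiple of $\pi$. A period lasts at least $\pi/(2b_+)$, so $N\leq b_+\omega$.
\end{proof}

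We now put this description into algebraic form on a band $0\leq\omega\leq\Omega$. Number the ten distinct layers by $\ell$. A layer of thickness $x_\ell$ has transfer matrix $E(\zeta_\ell,\theta_\ell)$ with $\theta_\ell=\omega\tau_\ell x_\ell\leq b_+\Omega$. Write
\[
\theta_\ell=n_\ell\frac\pi2+2\arctan a_\ell,\qquad a_\ell\in[0,1],\qquad n_\ell\in\Z\cap[0,b_+\Omega].
\]
A \emph{pattern} is a choice of $N$, of the ten vertices and of the $n_\ell$. There are at most $4^{10}(1+b_+\Omega)^{11}$ patterns. For each of them, the transfer matrix $T(a)$ is a rational function of $a\in[0,1]^{10}$.

The total thickness is one if $\omega=\sum_\ell m_\ell\theta_\ell/\tau_\ell$, where $m_\ell=N$ in the cell and $m_\ell=1$ outside. This condition has the form
\begin{equation}\label{eq:f}
f(a,\omega):=\omega-\beta_0\pi-\sum_{\ell=1}^{10}\beta_\ell\arctan a_\ell=0,\qquad\beta_0,\dots,\beta_{10}\geq0 .
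\end{equation}
To summarize, for $0\leq\omega\leq\Omega$,
\begin{equation}\label{eq:value}
\cR_i(\omega)=\bigcup_{\text{patterns}}\left\{T(a):a\in[0,1]^{10},\ f(a,\omega)=0\right\}.
\end{equation}
If the vertices are rational, the $\beta_\ell$ and the coefficients of $T(a)$ lie in a number field of degree at most $16$.

\section{Deciding Stability and IQCs using Laminates}

The first subsection shows how to handle the transcendental equation \eqref{eq:f}. The second one contains the main result, and the third one relates it to IQCs with terminal cost.

\subsection{General idea}

A numerical search does not terminate when a value set merely touches the set to be avoided. However, $f$ has a rational gradient, so its extreme values on a compact semialgebraic set are taken at algebraic points. Baker's theorem then excludes such a contact at every nonzero frequency.

We use two forms of that theorem. A nonzero linear combination of logarithms of algebraic numbers, with algebraic coefficients, is transcendental \cite[Ch.~2]{Ba75}. Moreover, let $\Lambda=\beta_0+\sum\beta_\ell\log\alpha_\ell\neq0$ have algebraic data and a fixed number of principal logarithms. Then $-\log|\Lambda|$ is bounded by an explicit polynomial in the degree of the field generated by the data and in their logarithmic heights \cite{Ba77}.

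\begin{lemma}\label{lem:baker}
Let $f$ be as in \eqref{eq:f} with algebraic $\beta_\ell$, and let $\mathcal Y\subset[0,1]^{10}\times[0,\Omega]$ be semialgebraic. One can decide whether $f$ has a zero in $\mathcal Y$. If the coefficients lie in a number field of bounded degree, the time is polynomial in their bit size and in the number and degrees of the polynomials describing $\mathcal Y$.
\end{lemma}

\begin{proof}
The sign of $f$ at an algebraic point is computable. For $\omega=0$, all terms are nonpositive and it is read off directly. For $\omega\neq0$, we use $\arctan a=\frac1{2j}\log\frac{1+ja}{1-ja}$ and $\pi=4\arctan1$. Baker's theorem gives $f\neq0$, so a sufficiently precise evaluation gives the sign.

By cylindrical algebraic decomposition, a semialgebraic set is effectively a finite union of cells. Each cell is a connected analytic manifold and comes with an algebraic point. For a cell $K$, the critical set of $f|_K$ is semialgebraic and computable, because $\nabla f$ is rational. Decompose this critical set into cells, on each of which $f$ is constant. Their sample points form a finite set $\mathcal E(K)\subset K$ on which $f|_K$ takes all its critical values.

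Now let $K$ be a cell of $\mathcal Y$. Decompose the compact set $\overline K$ into cells $K'$, and let $\mathcal E^*(K)$ be the union of the sets $\mathcal E(K')$. The minimum and the maximum of $f$ on $\overline K$ are taken on $\mathcal E^*(K)$, and they are the endpoints of the interval $f(K)$. If an endpoint belongs to $f(K)$, it is a critical value of $f|_K$. Hence $0\in f(K)$ if and only if $f$ takes both strict signs on $\mathcal E^*(K)$, or vanishes at a point of $\mathcal E(K)$.

The procedure nests a fixed number of decompositions and quantifier eliminations, each in a fixed number of variables. These take polynomial time, and the sample points have polynomial degrees and logarithmic heights \cite[Ch.~11]{BPR}. By the quantitative form of Baker's theorem, polynomially many digits determine each sign.
\end{proof}

\subsection{Application to the uncertain wave equation}

Let $\Pi$ be a rational matrix function with rational coefficients, bounded and Hermitian on the imaginary axis. It defines a \emph{valid IQC} if, for every medium and every $u\in L_2(0,\infty)$, the zero-state response $w$ of \eqref{eq:pde} satisfies
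\[
\int_{-\infty}^{\infty}\begin{bmatrix}\hat u(j\omega)\\\hat w(j\omega)\end{bmatrix}^*\Pi(j\omega)\begin{bmatrix}\hat u(j\omega)\\\hat w(j\omega)\end{bmatrix}d\omega\geq0 .
\]

\begin{theorem}\label{th:decide}
Let the matrices in \eqref{eq:ode} and the vertices of the $\mathcal B_i$ be rational.
\begin{enumerate}
\item[(a)] For $k=1$, with $l_1$ and $n$ arbitrary, there are algorithms deciding whether the system is robustly stable, and whether a given $\Pi$ defines a valid IQC. For a robustly stable system, one can also decide whether the gain is finite, and whether it is at most a given rational $\gamma>0$.
\item[(b)] If $k=1$, $\|D\|<1$ and a nominal medium is known to be stable, robust stability is decided in time polynomial in the bit size of the data and in $b_+\Omega$, where
\[
\Omega=1+\|A\|+\frac{\|B\|\,\|C\|}{1-\|D\|}.
\]
\item[(c)] For arbitrary $k$, there is a procedure which halts exactly on the robustly stable systems. If Schanuel's conjecture holds, all of (a) extends to arbitrary $k$.
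\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: for $k=1$, one can decide whether a semialgebraic set $\cZ$ is attained.} Quantifier elimination decides whether $\cZ$ is band-limited. If it is not, it is attained by Lemma~\ref{lem:sat}. Otherwise we compute a bound $\Omega$ for $\omega$ on $\cZ$. By \eqref{eq:value}, it remains to apply Lemma~\ref{lem:baker}, for each pattern, to
\[
\mathcal Y=\left\{(a,\omega)\in[0,1]^{10}\times[0,\Omega]:(\omega,T(a))\in\cZ\right\}.
\]

\emph{Step 2: robust stability.} If $\cZ_0$ is attained, the answer is no. Otherwise, we follow the proof of Theorem~\ref{th:axis}. A rational $\Omega$ is found by quantifier elimination, and $\nu$ is computed from a single matrix. If $\nu>0$, the answer is no. If $\nu=0$, we compute $R$ and count the zeros of $\chi_\mu$ in the half-disc of radius $R$, for one constant rational medium. The function is explicit by \eqref{eq:hom} and has no zero on the contour, so its winding number is computable. The system is robustly stable exactly when this number is zero.

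\emph{Step 3: IQCs and gains.} By continuity in $\omega$, the IQC is valid if and only if the semialgebraic set on which $\col(I,\bS)^*\,\Pi(j\omega)\col(I,\bS)$ is not positive semidefinite is not attained. Gain bounds are decided in the same way with $\cZ_\gamma$, by Theorem~\ref{th:axis}.

For a robustly stable system, the gain is finite if and only if $\cZ_\gamma$ is band-limited for some $\gamma$. Necessity follows from Lemma~\ref{lem:sat}. For sufficiency, note that the value sets over a bounded band form a compact set by \eqref{eq:value}, on which $\chi\neq0$ and $H$ is thus bounded. This criterion is decided by quantifier elimination, and (a) is proved.

\emph{Step 4: complexity.} With $\Omega$ as in (b), we have $\sup_{\omega\geq\Omega}\|G(j\omega)\|<1$, so $\omega<\Omega$ on $\cZ_0$. By Theorem~\ref{th:axis}, only Step~1 is needed. After clearing the denominator $\alpha$, $\chi$ is a determinant of polynomial size in five variables, which can be expanded in polynomial time. The degree of $T(a)$ is $O(1+N)$, and the number of patterns is polynomial in $b_+\Omega$. Lemma~\ref{lem:baker} gives (b).

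\emph{Step 5: arbitrary $k$.} If $\cZ_0$ is not band-limited, the system is not robustly stable. Otherwise, for each of the finitely many $k$-tuples of patterns, consider
\[
|\chi|^2+f_1^2+\dots+f_k^2\qquad\text{on }[0,1]^{10k}\times[0,\Omega].
\]
The set $\cZ_0$ is not attained exactly when all these functions are positive. They have computable Lipschitz constants, so positivity, if true, is established on a sufficiently fine grid. Step~2 then applies without change.

Finally, attainment on a bounded band is a first-order statement about the real field with the sine restricted to a bounded interval. Under Schanuel's conjecture this theory is decidable \cite{MW}, so Step~1 extends to all $k$. Steps~2 and~3 do not otherwise use $k=1$.
\end{proof}

\begin{remark}\label{rem:gain}
If $\|D\|<1$, then $H(j\omega,S)$ is bounded for $\omega\geq\Omega$ and $S\in\cU^k$. By Step~3, robust stability then implies a finite gain. This holds for any $k$, any real data and any choice of $d$ and $y$.
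\end{remark}

\subsection{On the relation with terminal costs}

The theorem of \cite{BSGS} uses a filter, driven by the boundary signals, with state $\xi$, $\xi(0)=0$, and output $\psi$. It requires an IQC with terminal cost,
\begin{equation}\label{eq:terminal}
\int_0^{t_f}\psi^\top M\psi\,dt+\xi(t_f)^\top Z\xi(t_f)\geq0\qquad\text{for all }t_f\geq0,
\end{equation}
and a quadratic form $V(\xi,X)$ satisfying two linear matrix inequalities (LMIs). In the present notation, $V-\xi^\top Z\xi$ must be positive definite, and $\dot V+\psi^\top M\psi$ must be negative definite in $(\xi,X,w)$ for $d=0$.

\begin{corollary}
If $\|D\|<1$ and the system is robustly stable, there is a filter of order $n$ and a single pair $(M,Z)$ such that \eqref{eq:terminal} holds for all media and both LMIs are feasible. For $k=1$ and rational data, they can be computed.
\end{corollary}

\begin{proof}
An unobservable mode of $(C,A)$ is an eigenvalue of the interconnection, so $A-LC$ is Hurwitz for some $L$. Take
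\[
\dot\xi=A\xi+Bw+L\varepsilon,\qquad\varepsilon=u-C\xi-Dw,\qquad\psi=\col(\varepsilon,\xi,w).
\]
For any trajectory of \eqref{eq:pde}, these equations form a system \eqref{eq:ode} with disturbance $\varepsilon$ and output $\col(\xi,w)$. By Remark~\ref{rem:gain} it has a finite gain $\gamma$, and Theorem~\ref{th:decide} provides such a $\gamma$ when $k=1$. Moreover, $|\xi(t_f)|^2\leq2\|[L\ A\ B]\|\int_0^{t_f}|\psi|^2dt$. So \eqref{eq:terminal} holds with $Z=-I$ and $M=\diag(\gamma_1I,-I,-I)$, where $\gamma_1=\gamma^2+2\|[L\ A\ B]\|(1+\gamma^2)$.

For $d=0$, the error $\tilde X=X-\xi$ satisfies $\dot{\tilde X}=(A-LC)\tilde X$ and $\varepsilon=C\tilde X$. Both LMIs hold for $V=\tilde X^\top P\tilde X$, where $P\succ0$ satisfies $(A-LC)^\top P+P(A-LC)+\gamma_1C^\top C\prec0$.
\end{proof}

The multiplier is built from the ODE, as is usual in converse IQC arguments. What Theorem~\ref{th:decide} adds is a finite verification that it is valid for every profile.

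\section{Example and Discussion}

It is tempting to replace unknown profiles by unknown constants. This changes the answer, however small the tolerance is.

\begin{example}
Take one scalar string, no ODE state, $u=\diag(g_0,g_1)w$, and a rectangle containing $(1,1)$. For $\rho=\eta=1$ we have $\chi_\mu(s)=1-g_0g_1e^{-2s}$, so this medium is stable if and only if $|g_0g_1|<1$. In that case, all nearby constant media are stable too, since $\Xi(r,q)$ is continuous in $r$ uniformly for $|q|\leq1$.

Robust stability holds if and only if, in addition, $\max(|g_0|,|g_1|)\leq1$. Necessity follows from Step~3 of the proof of Theorem~\ref{th:axis}, with $S=I$. For sufficiency, \eqref{eq:energy} forces $u=w=0$ at an end where $|g|<1$. An anti-damped end can thus be compensated at the other end for all nearby constants, but never for all nearby profiles.
\end{example}

One might at least expect the constant case to be easier. The next result shows that it does not even allow the conclusion of Theorem~\ref{th:decide}(c).

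\begin{theorem}\label{th:const}
Let $k=15$ and $\mathcal B_i=[1,4]\times\{1\}$, the multiplicities $l_i$ being part of the data. The set of rational systems \eqref{eq:ode} for which all \emph{constant} media are stable is not recursively enumerable. In particular, it is undecidable, and no computable sequence of sufficient LMI conditions with algebraic data recognizes all its elements.
\end{theorem}

\begin{proof}
No algorithm decides whether a polynomial $W\in\Z[x_1,\dots,x_{11}]$ has an integer zero \cite{Su}. The polynomials without one are therefore not recursively enumerable. From $W$, we construct a system whose constant media are all stable exactly when $W$ has no integer zero.

\emph{Step 1: blocks.} Label the groups $0,\dots,11,*,\dagger,\ddagger$, and let $\tau_i=\sqrt{\rho_i}\in[1,2]$. Close a string of group $i$ at $x=1$ by a free or a clamped end. The transfer function from the incoming to the outgoing wave at $x=0$ is then $\phi_i$ or $-\tilde\phi_i$, where
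\[
\phi_i=\frac{1-\tau_i\tanh(s\tau_i)}{1+\tau_i\tanh(s\tau_i)},\qquad
\tilde\phi_i=\frac{1-\tau_i^{-1}\tanh(s\tau_i)}{1+\tau_i^{-1}\tanh(s\tau_i)} .
\]
We also use the ODE block $(1-s)/(1+s)$. Each block has no eigenvalue in $\Cp$, and has modulus less than one for $\re s>0$. At $s=j\omega$ it equals $(1-ja)/(1+ja)$, where $a\in\R\cup\{\infty\}$ is respectively
\[
a_i=\tau_i\tan(\omega\tau_i),\qquad\tilde a_i=\tau_i^{-1}\tan(\omega\tau_i),\qquad\text{or}\quad\omega .
\]

\emph{Step 2: equations.} Let $\tilde W(x_0,x)=x_0^{\deg W}W(x/x_0)$ and $y_i=\omega(a_i-a_*)$. Consider
\begin{equation}\label{eq:dio}
a_i\tilde a_i=1\ \ (i=0,\dots,11,*),\qquad(y_0-3)(1+a_\dagger^2)=1,\qquad\tilde W(y_0,\dots,y_{11})=0 .
\end{equation}
All monomials have even total degree in $\omega$, the $a_i$ and the $\tilde a_i$. Substitute $a=-j(1-\phi)/(1+\phi)$ for each block, and clear the denominators with the least powers of $1+\phi$. This gives equations $Q_m(\phi)=0$, where the $Q_m$ are integer polynomials in the vector $\phi$ of block values.

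Suppose that all $Q_m$ vanish. The first equations read $1+\phi_i\tilde\phi_i=0$. They exclude $\tan(\omega\tau_i)=\infty$ and give $\tan(\omega\tau_i)=\pm1$. Then $\tan(\omega a_i)=1$, so $y_i\in\pi\Z$. The next equation gives $3\leq y_0\leq4$, also when $a_\dagger=\infty$, hence $y_0=\pi$. The last one shows that $(y_1,\dots,y_{11})/\pi$ is an integer zero of $W$.

Conversely, let $W(x)=0$ with $x\in\Z^{11}$, and put $x_0=1$ and $x_*=0$. For a large integer $K$, set
\[
\omega=\frac{2\pi K}{3},\qquad\tau_i=\frac{\pi(K+x_i+1/4)}{\omega}\in[1,2]\qquad(i=0,\dots,11,*).
\]
Then $a_i\tilde a_i=1$ and $y_i=\pi x_i$. As $\omega\geq2\pi$, the function $\tau\tan(\omega\tau)$ takes all values of $\R\cup\{\infty\}$ on $[1,2]$. So $\tau_\dagger$ can be chosen to complete \eqref{eq:dio}, and $\tau_\ddagger$ can give $\phi_\ddagger$ any value on the unit circle.

\emph{Step 3: the loop.} The Laurent polynomial $Q(\phi)=\sum_mQ_m(\phi)Q_m(1/\phi)$ equals $\sum_m|Q_m|^2$ on the torus. Let $\kappa$ be the sum of the absolute values of its coefficients, and let $\Theta$ be a monomial such that $\Theta Q$ is a polynomial. Neither $Q$ nor $\Theta$ involves $\phi_\ddagger$. Define
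\[
\Gamma=\phi_\ddagger\,\Theta\,\left(1-\frac{Q}{2\kappa}\right).
\]
Realize $\Gamma$ by one block $\phi_\ddagger$, followed by parallel cascades of blocks, one for each monomial, with rational weights. Close the loop by unit positive feedback. Since the loop passes through a string, the result has the form \eqref{eq:pde}--\eqref{eq:ode} with rational matrices. Its eigenvalues in $\Cp$ are the solutions of $\Gamma(s)=1$.

The polynomial $\Theta(1-Q/2\kappa)$ has modulus at most one on the torus, hence on the polydisc. So $|\Gamma(s)|<1$ for $\re s>0$. On the imaginary axis, $\Gamma=1$ holds if and only if $Q=0$ and $\phi_\ddagger\Theta=1$. By Step~2, this happens for some constant medium if and only if $W$ has an integer zero.
\end{proof}

The difference with Theorem~\ref{th:decide} comes from high frequencies. For a constant density, the value set is a curve which winds more and more, and an ODE can read integers from it. For a profile, it contains all matrices up to an exponentially large norm by Lemma~\ref{lem:sat}, and only an algebraic condition remains.

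\section{Conclusion \& Perspectives}

This paper gave an exact robustness analysis of an ODE coupled to lossless wave equations with unknown coefficient profiles. Apart from one nominal medium, only laminates need to be tested. For one unknown medium and rational data, spectral robust stability and the validity of rational IQCs are decidable. For several media, finite certificates of robust stability always exist, whereas no such certificates are available in general for unknown constants.

Several questions are not settled here. Full decidability for $k\geq2$ is conditional, since each medium adds one equation \eqref{eq:f}. The exponent in Theorem~\ref{th:decide}(b) is large, and an implementation would rather search numerically over the laminates. Finally, in-domain damping and the heat equation lead to complex transfer matrices, to which the proof of Theorem~\ref{th:lam} does not apply.

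\end{document}
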